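# A Ledermann Bound for Multi-view Factor Models with Common and Distinctive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model for multi-view data explains each view by latent factors common to all views, latent factors distinctive to that view, and uncorrelated noise with unknown variances. For a single view, the Ledermann bound says how many factors can be identified. For several views, parameter counting can give the wrong answer, and the known sufficient conditions leave the threshold undetermined. We determine it for any number of views, any view sizes and any numbers of factors. We define an integer, the Ledermann gap, by a finite combinatorial formula. For generic parameters, the common covariance is unique if the gap is positive and has finitely many values if the gap is zero. If the gap is negative, it varies in a family whose dimension is minus the gap. This also gives the dimension of every such model. The criterion has a closed form whenever two views have at least as many variables as there are common factors, and whenever the views other than the two largest have that many variables in total.

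**Keywords:** Common and distinctive factors, generic identifiability, Ledermann bound, multi-channel factor analysis, multi-view data.

## 1. Introduction

Multi-view learning combines several groups of variables recorded on the same objects. A central task is to separate the variation that the groups share from the variation specific to one group. For views $y_k\in\mathbb R^{p_k}$, a basic model is

$$
y_k=A_kf+B_kg_k+\varepsilon_k,\qquad k=1,\dots,K. \tag{1}
$$

Here $f\in\mathbb R^r$ holds the *common* factors, $g_k\in\mathbb R^{r_k}$ holds the *distinctive* factors, and $\varepsilon_k$ is noise. All factors and noise coordinates are centered and mutually uncorrelated, and the factors have unit variance. With $A=[A_1;\dots;A_K]$, the stacked observation has covariance

$$
\Sigma=C+\operatorname{diag}(D_1,\dots,D_K)+\Psi,\qquad C=AA^\top,\quad D_k=B_kB_k^\top, \tag{2}
$$

where $\Psi$ is positive diagonal. This is multi-channel factor analysis (Ramírez et al., 2020), a close relative of group factor analysis (Klami et al., 2015). Taking $r_k=p_k$ gives multiple-battery factor analysis (Browne, 1980) and probabilistic canonical correlation analysis (Bach and Jordan, 2005). Taking $r=r_k=1$ gives the bifactor model. The three terms in (2) can be learned only if $\Sigma$ determines them.

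For one view with $p$ variables and $r$ factors, the answer depends on the sign of $(p-r)(p-r+1)/2-p$ (Ledermann, 1937). A generic covariance matrix in the model has infinitely many decompositions when this number is negative, and finitely many when it is zero (Shapiro, 1985). Shapiro conjectured uniqueness when it is positive, and Bekker and ten Berge (1997) proved it.

The closest work for several views is that of Stanton et al. (2024), who give sufficient conditions for generic global identifiability of (2). Fang et al. (2021) characterize identifiability of the bifactor model, and Cui and Xu (2026) study latent variable models with general block designs. For general zero patterns in the loadings, there are bounds on the model dimension (Drton et al., 2025) and sufficient graphical criteria (Sturma et al., 2025). To our knowledge, two questions about (2) have remained open.

(i) What is the dimension of the model, and so exactly when are there finitely many decompositions?

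(ii) Does uniqueness hold throughout the interior of that range?

We answer both. We first eliminate the common factors, which leaves each view with a pair of nested subspaces in one residual space. These subspaces can be forced to share directions, and then the overall parameter count is misleading. We show that it suffices to repeat the count after discarding each possible set of shared directions. Our contributions are as follows.

- We give a formula for the dimension of every model (2), and extend the three-way classification of Ledermann, Shapiro, Bekker and ten Berge to it (Theorem 1).
- We reduce the criterion to explicit inequalities in a broad range, which includes all two-view models and all models with unrestricted within-view covariances (Theorem 2).
- We show that least squares estimates the common covariance at the parametric rate under each of our uniqueness conditions (Corollary 1).

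Section 2 states the criteria, Section 3 treats estimation, and Section 4 gives examples. Section 5 concludes. All proofs are in the Appendix.

We use the following notation. Let $K\ge2$, $p_1\ge\dots\ge p_K\ge1$, $0\le r_k\le p_k$ and $r\ge1$. Put $p=\sum_kp_k$, $m=p-r$ and $\bar p=p_3+\dots+p_K$, with $\bar p=0$ if $K=2$. Write $x^+=\max(x,0)$, let $\operatorname{col}$ denote column space, and define

$$
T(a)=\frac{a(a+1)}2,\qquad h(a,b)=T(b)-T(b-a)=ab-\frac{a(a-1)}2,\qquad \phi_k=T(p_k-r_k)-p_k .
$$

For $0\le a\le b$, the symmetric $b\times b$ matrices of rank $a$ have dimension $h(a,b)$, which is nondecreasing in both arguments. The number $\phi_k$ is the Ledermann count of view $k$ without its common factors. A property is *generic* if it holds outside a proper algebraic subset of the parameter space, and hence almost everywhere.

## 2. Methodology

### 2.1 The identification problem

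We assume throughout that $r\le p-p_1$, or equivalently that $p_k\le m$ for all $k$. Otherwise $A$ can be rotated so that some of its columns vanish outside the first view. Those factors are then distinctive and should be counted in $r_1$.

For a parameter $\theta=(A,B_1,\dots,B_K,\Psi)$, let $\mathcal C(\theta)$ be the set of common covariances $A'A'^\top$ over all parameters $\theta'$ that give the same $\Sigma$. This set is the only new object to understand. Once $C$ is known, so is $H_k=\Sigma_{kk}-C_{kk}=D_k+\Psi_k$. Splitting $H_k$ is the single-view problem, which is governed by the sign of $\phi_k$.

### 2.2 Reductions and the Ledermann gap

Let $Q=[Q_1,\dots,Q_K]$ be an $m\times p$ matrix with kernel $\operatorname{col}(A)$. Multiplying the data by $Q$ removes the common factors. View $k$ and its distinctive factors then act in the subspaces

$$
V_k=\operatorname{col}(Q_k)\ \supseteq\ W_k=\operatorname{col}(Q_kB_k),
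$$

of generic dimensions $p_k$ and $r_k$. We call $(W_k,V_k)$ the *flag* of view $k$.

Now discard a further subspace $E$ of dimension $e$. The quotient has dimension $w=m-e$. Let $\omega_k$ and $\gamma_k$ be the dimensions of the images of $W_k$ and $V_k$ in it. The next definition records which dimensions can be reached.

**Definition 1.** A *reduction* is a list of integers $t=(w,(\omega_k,\gamma_k)_{k\le K})$ such that, with $e=m-w$, $\tau_k=r_k-\omega_k$ and $\delta_k=p_k-\gamma_k$,

$$
0\le\omega_k\le\gamma_k\le w,\qquad 0\le\tau_k\le\delta_k\le e .
$$

Let $\lambda_k$ be the partition with $\tau_k$ parts equal to $w-\omega_k$ and $\delta_k-\tau_k$ parts equal to $w-\gamma_k$. The reduction is *admissible* if the product of Schur functions $s_{\lambda_1}\cdots s_{\lambda_K}$ contains a Schur function whose partition has at most $e$ parts, each at most $w$. It is *proper* if $e\ge1$.

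Admissibility is a finite check by the Littlewood–Richardson rule. The degrees of freedom of a reduction are

$$
\nu(t)=T(w)-\sum_{k=1}^K\min\{h(\omega_k,\gamma_k)+p_k,\ T(\gamma_k)\}. \tag{3}
$$

The one reduction with $e=0$ gives the usual parameter count

$$
\nu_0=T(m)-\sum_{k=1}^K\{T(p_k)-\phi_k^+\}.
$$

We define the *Ledermann gap* by

$$
\Gamma=\nu_0-\max\{\nu(t):t\text{ is proper and admissible}\}.
$$

The reduction with $w=0$ is admissible, so $\Gamma\le\nu_0$.

**Theorem 1.** *The model (2) has dimension $T(p)-\nu_0-(-\Gamma)^+$. For generic $\theta$, the following hold.*

*(i) If $\Gamma>0$, then $\mathcal C(\theta)$ is a single point.*

*(ii) If $\Gamma=0$, then $\mathcal C(\theta)$ is finite.*

*(iii) If $\Gamma<0$, then $\mathcal C(\theta)$ has dimension $-\Gamma$.*

**Remark 1.** Together with the single-view results, Theorem 1 classifies the whole decomposition $(C,D_1,\dots,D_K,\Psi)$. It has generically finitely many values if and only if $\min(\Gamma,\phi_1,\dots,\phi_K)\ge0$. It is generically unique if this minimum is positive. At equality, uniqueness holds for some models and fails for others, as already happens for one view.

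### 2.3 Closed-form criteria

**Theorem 2.** *For generic $\theta$, the following hold.*

*(i) Suppose $r\le\bar p$. Then $\mathcal C(\theta)$ is finite if and only if $\nu_0\ge0$. It is a single point if $\nu_0>0$.*

*(ii) Suppose $\bar p<r\le p_2$, and put $s=r-\bar p$. Then $\mathcal C(\theta)$ is finite if and only if*

$$
T(s)\le\phi_1^++\phi_2^+\qquad\text{and}\qquad s\le\max(p_1-r_1,\ p_2-r_2). \tag{4}
$$

*It is a single point if (4) holds and its first inequality is strict.*

*(iii) Suppose $r_k=p_k$ for all $k$. Then $\mathcal C(\theta)$ is finite if and only if $r\le\bar p$ and $\sum_kT(p_k)\le T(p-r)$. It is a single point if both hold and the second is strict.*

**Remark 2.** Part (ii) covers every two-view model. With all $p_k=1$, part (i) recovers the theorem of Bekker and ten Berge (1997), which our proofs do not use.

**Remark 3.** The proofs compute the number of quadratic forms $\Omega$ with $\Omega(W_k,V_k)=0$ for generic flags. Two special cases have been studied in algebraic geometry: $W_k=V_k$ by Carlini et al. (2012), and $\dim W_k=1$ by Brambilla and Ottaviani (2011). The finiteness criterion in part (iii) corresponds to the first of these. Explaining a generic defect through a generic subobject is an idea of Schofield (1992) for quiver representations, and Lemma 4 adapts his dimension count to symmetric forms. We also use the argument of Connelly (2005) that a normal vector to a model constrains every preimage of a generic point.

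## 3. Estimation

Let $\widehat\Sigma$ be the sample covariance of $n$ independent observations from (1) with finite fourth moments. The dimensions are fixed. Let $\widehat\theta$ minimize $\|\Sigma(\theta')-\widehat\Sigma\|_F$ over $\theta'$ to within $n^{-1/2}$, and let $\widehat C$ be its common covariance.

**Corollary 1.** *Under any of the uniqueness conditions in Theorems 1 and 2, and for generic $\theta$, we have $\|\widehat C-C\|_F=O_P(n^{-1/2})$.*

No compactness restriction on the fitted parameters is needed. The reason is that $C$ is a rational function of $\Sigma$ on the model.

## 4. Examples

**Two views.** Let $p_1=p_2=10$ and $r_1=r_2=2$, so $\phi_1=\phi_2=26$. By Theorem 2(ii), the decomposition is generically unique exactly when $r\le8$. At $r=8$, each view has as many factors as variables, so neither view can be denoised by itself. At $r=9$, identification fails although $\nu_0=8$.

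**Many views.** Let $K=20$, $p_k=10$ and $r_k=2$. Then $\nu_0=T(200-r)-580$. Theorem 2(i) and the bound $\Gamma\le\nu_0$ show that the decomposition is generically unique exactly when $r\le166$. At that value, the model has 206 factors and only 200 variables.

**An obstruction involving three views.** Let $K=3$, $p_k=8$, $r_k=4$ and $r=10$. Then $\phi_k=2$ and $\nu_0=3$, and both inequalities in (4) hold strictly. However, $r>\max(p_2,\bar p)$, so Theorem 2 does not apply.

Here $m=14$, and the three intersections $V_j\cap V_k$ are independent planes. Discarding their sum gives $w=8$ and $\gamma_k=4$, hence $\nu\ge36-30=6$. Thus $\Gamma\le-3$, and the common covariance varies in a family of dimension at least three. So the closed forms cannot replace Theorem 1 in general.

## 5. Conclusion

The sign of one integer extends the classical Ledermann classification to factor models with common and distinctive factors. Every generic failure of finite identifiability is a parameter count that fails after some shared residual directions are discarded. When $r\le\max(p_2,\bar p)$, it suffices to examine the single views, the two largest views and the overall count. We have not determined the number of decompositions on the boundary $\Gamma=0$, nor the computational cost of finding them.

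## Appendix A. Theoretical Proofs

### A.1 Preliminaries

We work over $\mathbb C$, with unconjugated transposes, and return to real parameters in Section A.4.

For subspaces $W$ and $V$, let $W\cdot V$ be the span of the matrices $xy^\top+yx^\top$ with $x\in W$ and $y\in V$. Write $V^2=V\cdot V$. If $W\subseteq V$, then $W\cdot V$ is the kernel of $V^2\to(V/W)^2$ and has dimension $h(\dim W,\dim V)$. A symmetric form $\Omega$ annihilates $W\cdot V$ under the trace pairing exactly when $\Omega(W,V)=0$.

The tangent space at $C$ to the symmetric matrices of rank $r$ is $\operatorname{col}(A)\cdot\mathbb C^p$. This is the kernel of the surjection $X\mapsto QXQ^\top$.

Let $q_1,\dots,q_p$ be the columns of $Q$. Any flags with $\sum_kV_k=\mathbb C^m$, together with any bases of the $V_k$, arise from some $Q$ and $B_1,\dots,B_K$. So generic parameters correspond to generic flags and, given the flags, to generic vectors $q_i\in V_k$ for the indices $i$ of view $k$.

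A subspace $E\subseteq\mathbb C^m$ determines a reduction as in Section 2.2, with $\tau_k=\dim(E\cap W_k)$ and $\delta_k=\dim(E\cap V_k)$. We write $\nu(E)$ for its value in (3).

**Lemma 1.** *For generic flags, every subspace determines an admissible reduction, so that $\sum_k|\lambda_k|\le ew$. Conversely, for every admissible reduction there is a subspace with the same $w$ and with no larger $\omega_k$ or $\gamma_k$. Hence $\Gamma=\nu(0)-\max_{E\ne0}\nu(E)$.*

**Proof.** The $e$-dimensional subspaces with $\dim(E\cap W_k)\ge\tau_k$ and $\dim(E\cap V_k)\ge\delta_k$ form a Schubert variety with partition $\lambda_k$. Its codimension is

$$
|\lambda_k|=\tau_k(w-\omega_k)+(\delta_k-\tau_k)(w-\gamma_k).
$$

Generic translates of Schubert varieties intersect properly (Kleiman, 1974). They therefore meet if and only if the product of their classes is nonzero. These classes multiply as Schur functions, with partitions outside the $e\times w$ rectangle set to zero (Fulton, 1997, Section 9.4). The last claim follows from the monotonicity of $h$ and $T$. ∎

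**Lemma 2.** *Fix the flags, a subspace $S\subseteq(\mathbb C^m)^2$ and integers $n_k\ge0$. Add to $S$ the matrices $xx^\top$ for $n_k$ generic vectors $x\in V_k$, for each $k$. The resulting span has dimension*

$$
\min_{J\subseteq\{1,\dots,K\}}\Big\{\dim\Big(S+\sum_{k\in J}V_k^2\Big)+\sum_{k\notin J}n_k\Big\}.
$$

**Proof.** We use the defect form of Rado's theorem (Rado, 1942; Perfect, 1969). For finite sets $X_1,\dots,X_N$ of vectors, the largest rank of a choice of one vector from each set is $\min_I\{\operatorname{rank}(\bigcup_{i\in I}X_i)+N-|I|\}$.

Apply it modulo $S$, using $n_k$ copies of a finite set of matrices $xx^\top$ that spans $V_k^2$. Some choice attains the displayed value, which is clearly an upper bound for every choice. A generic choice has the largest possible rank. ∎

### A.2 The model without noise

Let $\kappa$ and $\sigma$ be the generic dimensions of the kernel and cokernel of the sum map

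$$
\bigoplus_kW_k\cdot V_k\longrightarrow(\mathbb C^m)^2. \tag{5}
$$

For a subspace $E$, put $\mu(E)=T(w)-\sum_kh(\omega_k,\gamma_k)$. Then $\sigma=\mu(0)+\kappa$.

Let $\mathcal P$ be the irreducible variety of pairs $(C,D)$ of symmetric matrices in which $\operatorname{rank}C\le r$ and $D$ is block diagonal with $\operatorname{rank}D_k\le r_k$. Call the noise-free model *separable* if the generic fiber of $(C,D)\mapsto C+D$ is one point.

At a generic point, $D$ has tangent space $\mathcal S=\bigoplus_k\operatorname{col}(B_k)\cdot\mathbb C^{p_k}$. The map $X\mapsto QXQ^\top$ on $\mathcal S$ is (5), since each $Q_k$ is injective. Thus the generic fiber has dimension $\kappa$.

**Lemma 3.** *For generic flags, $\sigma=\max_E\mu(E)$. If only $E=0$ attains the maximum, then the noise-free model is separable.*

**Proof.** Composing (5) with the quotient map onto $(\mathbb C^m/E)^2$ gives $\sigma\ge\mu(E)$. Equality holds at $E=0$ if $\kappa=0$. It remains to find $E\ne0$ with $\mu(E)\ge\sigma$ whenever the model is not separable. All points chosen below lie in the dense open set on which the ranks are generic and Lemma 1 holds.

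Let $\Delta\ne0$ be a block-diagonal symmetric matrix. Put $E=\operatorname{col}(Q\Delta)$, which is nonzero because each $Q_k$ is injective. Let $\mathcal S_\Delta$ consist of the $X\in\mathcal S$ that vanish on $\ker\Delta\times\ker\Delta$.

For such $X$, we have $X_k\in\operatorname{col}(\Delta_k)\cdot\mathbb C^{p_k}$, so each $Q_kX_kQ_k^\top$ vanishes modulo $E$. Therefore

$$
\dim\mathcal S_\Delta\le\sum_k\{h(r_k,p_k)-h(\omega_k,\gamma_k)\}.
$$

Also $\dim(E\cdot\mathbb C^m)=T(m)-T(w)$. Hence $\mu(E)\ge\mu(0)+\kappa=\sigma$ follows once we find $\Delta$ with

$$
\dim\mathcal S_\Delta\ge\kappa+\dim(E\cdot\mathbb C^m). \tag{6}
$$

We use the fact that the derivative of a curve of symmetric matrices of constant rank through $\Delta$ vanishes on $\ker\Delta\times\ker\Delta$.

*Case 1: $\kappa>0$.* Fix the $B_k$. The pairs $(Q,\Delta)$ with $Q$ generic, $\Delta\in\mathcal S$ and $Q\Delta Q^\top=0$ form a vector bundle. Choose a point of it that maximizes $\operatorname{rank}\Delta$. Every tangent vector $(\dot Q,\dot\Delta)$ there has $\dot\Delta\in\mathcal S_\Delta$ and

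$$
Q\dot\Delta Q^\top=-\dot Q\Delta Q^\top-Q\Delta\dot Q^\top .
$$

Taking $\dot Q=0$ shows that $\mathcal S_\Delta$ contains the kernel of (5). Since $\dot Q$ is arbitrary, the image of $\mathcal S_\Delta$ contains $E\cdot\mathbb C^m$. This proves (6).

*Case 2: $\kappa=0$ and generic fibers have at least two points.* Over a dense open subset of its image, $(C,D)\mapsto C+D$ is an unramified covering. Shrink this subset so that every point above it is generic. Among pairs of distinct points $(C,D)$ and $(C',D')$ in a common fiber of this covering, choose one that maximizes the rank of $\Delta=D-D'=C'-C$.

Move $C'$ in any tangent direction $\dot C'\in\operatorname{col}(C')\cdot\mathbb C^p$, keeping $D'$ fixed. The covering moves $(C,D)$ with $\dot C+\dot D=\dot C'$. Then $\dot D=\dot\Delta\in\mathcal S_\Delta$ and $Q\dot DQ^\top=Q\dot C'Q^\top$. Because $QC'=Q\Delta$, these matrices fill $E\cdot\mathbb C^m$. This proves (6) again. ∎

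The next two lemmas evaluate $\sigma$ when $p_1+p_2\le m$.

**Lemma 4.** *For generic flags, there is a form $\Omega$ annihilating every $W_k\cdot V_k$ whose kernel $E$ satisfies*

*(a) $\sigma\le ew+T(w)-\sum_k\{|\lambda_k|+h(\omega_k,\gamma_k)\}$;*

*(b) $\kappa=\sum_kh(\tau_k,\delta_k)-T(e)$;*

*(c) $\omega_k+\gamma_k=w$ whenever $\delta_k>0$.*

**Proof.** Let $N$ be the dimension of the space of $K$-tuples of flags. Over the generic tuples, the annihilating forms make up an irreducible vector bundle of dimension $N+\sigma$. The reduction determined by $E=\ker\Omega$ is constant on a dense open subset of this bundle. We bound the dimension of that subset by choosing $\Omega$ first.

Forms of rank $w$ have dimension $ew+T(w)$. Given $\Omega$, prescribing the dimensions in which the $k$th flag meets $E$ has codimension $|\lambda_k|$. Such flags map onto the flags $\overline W\subseteq\overline V$ of dimensions $(\omega_k,\gamma_k)$ in $\mathbb C^m/E$, with fibers of equal dimension.

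The form is nondegenerate on this quotient. So $\Omega(\overline W,\overline V)=0$ requires $\omega_k+\gamma_k\le w$. Isotropy of $\overline W$ has codimension $T(\omega_k)$. The inclusion $\overline V\subseteq\overline W^\perp$ has further codimension $\omega_k(\gamma_k-\omega_k)$. These add up to $h(\omega_k,\gamma_k)$, which proves (a).

Expansion gives $T(m)=T(e)+ew+T(w)$ and

$$
h(r_k,p_k)=h(\tau_k,\delta_k)+h(\omega_k,\gamma_k)+|\lambda_k|-\delta_k(w-\omega_k-\gamma_k).
$$

With $\kappa=\sigma-\mu(0)$, inequality (a) becomes

$$
\kappa\le\sum_kh(\tau_k,\delta_k)-T(e)-\sum_k\delta_k(w-\omega_k-\gamma_k).
$$

On the other hand, (5) maps $\bigoplus_k(E\cap W_k)\cdot(E\cap V_k)$ into $E^2$. So $\kappa\ge\sum_kh(\tau_k,\delta_k)-T(e)$. Every term $\delta_k(w-\omega_k-\gamma_k)$ is nonnegative, and (b) and (c) follow. ∎

**Lemma 5.** *Suppose $p_1+p_2\le m$. Then $\sigma=\mu(0)^+$. If $\sigma>0$, then the noise-free model is separable.*

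**Proof.** If $\sigma=0$, then $\mu(0)\le0$ and there is nothing to prove. Suppose $\sigma>0$, and take $\Omega$ and $E$ from Lemma 4. Part (a) gives $w\ge1$. We first show that

$$
\sum_k\dim(E'\cap V_k)<2\dim E'\quad\text{for every nonzero subspace }E'\subseteq E. \tag{7}
$$

Call view $k$ *active* if $\delta_k>0$. Statement (7) is immediate if at most one view is active. Assume that at least two are, and let sums run over the active views.

*Step 1: basic inequalities.* By Lemma 4(c), we can write $\gamma_k=w/2+\xi_k$ and $\omega_k=w/2-\xi_k$ with $0\le\xi_k\le w/2$. Put $\ell_k=\min(\tau_k,\delta_k/2)$ and $L=\sum\ell_k$. Then

$$
c_k:=|\lambda_k|=\frac{\delta_kw}2+\xi_k(2\tau_k-\delta_k)\ge\ell_kw,
$$

$$
b_k:=h(\omega_k,\gamma_k)=\frac{w(w+2)}8+\frac{\xi_k(w-1-3\xi_k)}2\ge0 .
$$

Lemmas 1 and 4(a) give

$$
\sum c_k\le ew,\qquad\sum(c_k+b_k)<ew+T(w). \tag{8}
$$

In particular, $L\le e$, and

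$$
L=e\quad\text{implies}\quad 2\tau_k\le\delta_k\ \text{ whenever }\xi_k>0. \tag{9}
$$

Put $u_k=\delta_k+\xi_k=p_k-w/2$. By hypothesis, $u_j+u_k\le e$ for distinct active views. Let $k_*$ maximize $u_k$, and put $d=\min(e/2,\ e-u_{k_*})$. Then $1\le d\le e/2$, $u_{k_*}\le e-d$, and $u_k\le d$ for $k\ne k_*$.

Set $v_k=1-\xi_k$ if $2\tau_k>\delta_k$, and $v_k=-\xi_k$ otherwise. The bounds $h(\tau_k,\delta_k)\le T(\delta_k)$ and $h(\tau_k,\delta_k)\le\tau_k\delta_k$ show that $h(\tau_k,\delta_k)\le\ell_k(u_k+v_k)$ in both cases. Since $\ell_{k_*}\le(e-d)/2$, Lemma 4(b) gives

$$
T(e)\le\sum h(\tau_k,\delta_k)\le Ld+\frac{(e-d)(e-2d)}2+\sum\ell_kv_k. \tag{10}
$$

We will use the identity $ed+(e-d)(e-2d)/2=e^2/2-d(e-2d)/2$.

*Step 2: $w$ is even.* If $w$ is odd, then $\xi_k\ge1/2$ and $v_k\le1/2$ for all active $k$. If $L<e$, the right side of (10) is less than $e^2/2+e/2$. If $L=e$, then (9) makes every $v_k$ negative, with the same conclusion. Both cases contradict (10). So $w$ is even, and the $\xi_k$ are integers.

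*Step 3: at most three views are central.* Call an active view *central* if $c_k+b_k\ge\ell_kw+w(w+2)/8$. The formulas in Step 1 show that a view is central if $\xi_k=0$. It is also central if $\xi_k=1$ and either $w\ge4$ or $2\tau_k>\delta_k$. Thus every noncentral active view has $v_k\le-1$.

If four views are central, then (8) gives $L<e-1/2$. Since $2L$ is an integer, $L\le e-1$. Using $v_k\le1$, the right side of (10) is at most

$$
(e-1)(d+1)+\frac{(e-d)(e-2d)}2=T(e)-1-\frac{(d-1)(e-2d)}2<T(e),
$$

a contradiction.

*Step 4: the remaining case.* With at most three central views,

$$
\sum\ell_kv_k\le-L+\sum_{k\text{ central}}\delta_k\le-L+e+d .
$$

The right side of (10) is therefore at most

$$
T(e)-(e-L)(d-1)-\frac{(d+1)(e-2d)}2 .
$$

So all these inequalities are equalities. In particular, $e=2d$, exactly three views are central, and each of them has $\delta_k=d$.

Suppose $d>1$. Then $L=e$. The central views contribute at most $3e/4$ to $L$, so some noncentral view has $\ell_k>0$. Equality forces $v_k=-1$ for this view. Its $\xi_k$ is positive, so (9) gives $v_k=-\xi_k$ and hence $\xi_k=1$. Since the view is noncentral, $w=2$. The three central views now give $\sum(c_k+b_k)\ge ew+3=ew+T(w)$, contradicting (8).

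Hence $d=1$ and $e=2$. Every active view has $\delta_k=1$ and $\xi_k=0$, so exactly three views are active. The sum in (7) is $3$ for $E'=E$. It is at most $1$ for a line $E'$, because the generic $V_k$ have pairwise zero intersections. This proves (7).

*Step 5: separability.* Let $(C,D)$ be generic, and suppose $C'+D'=C+D$ with $(C',D')\in\mathcal P$. Write $C'=A'A'^\top$, where $A'$ has $r$ columns. The common sum is a smooth point of the closure of the noise-free model, and $Q^\top\Omega Q$ annihilates the tangent space there. That space contains $\dot A'A'^\top+A'\dot A'^\top$ for every $\dot A'$. Hence $\Omega QA'=0$.

Put $\Delta=C'-C$, which is block diagonal. Then $E'=\operatorname{col}(Q\Delta)$ lies in $E$. Let $\rho=\operatorname{rank}\Delta$ and

$$
j=\dim\{\operatorname{col}(C)\cap\operatorname{col}(\Delta)\}=\rho-\dim E'.
$$

Write $\Delta=RR^\top$ with $R$ of full column rank. The matrix $[A,R]$ has $r+\rho$ columns and rank $r+\rho-j$. Sylvester's inequality gives $r\ge\operatorname{rank}(C+\Delta)\ge r+\rho-2j$, that is, $\rho\ge2\dim E'$. But

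$$
\rho=\sum_k\operatorname{rank}\Delta_k\le\sum_k\dim(E'\cap V_k).
$$

By (7), $E'=0$, and so $\Delta=0$. The model is separable. In particular, $\kappa=0$ and $\sigma=\mu(0)$. ∎

### A.3 Adding the noise

Let $\mathcal H_k$ be the Zariski closure of the set of matrices $D_k+\Psi_k$. Lemma 2, applied to one view, gives $\dim\mathcal H_k=T(p_k)-\phi_k^+$.

Let $\mathcal X$ be the irreducible variety of tuples $(C,H_1,\dots,H_K)$ with $C$ symmetric of rank at most $r$ and $H_k\in\mathcal H_k$. Its dimension is $T(p)-\nu_0$. Define

$$
F(C,H_1,\dots,H_K)=C+\operatorname{diag}(H_1,\dots,H_K),
$$

and let $\mathcal M$ be the closure of the image of $F$.

Put $J_0=\{k:\phi_k\le0\}$. For $J\supseteq J_0$, the *$J$-model* is the noise-free model with $r_k$ replaced by $p_k$ for $k\in J$. Denote its quantities by $\kappa_J$, $\sigma_J$ and $\mu_J$, and put

$$
\eta_J=\sigma_J-\sum_{k\notin J}p_k-\nu_0=\kappa_J-\sum_{k\in J\setminus J_0}\phi_k .
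$$

**Lemma 6.** *The generic fiber of $F$ has dimension $\max_{J\supseteq J_0}\eta_J$. It is a single point if the $J_0$-model is separable and $\eta_J<0$ for all $J\supsetneq J_0$.*

**Proof.** For $k\in J_0$, the variety $\mathcal H_k$ contains all symmetric matrices. We may therefore parametrize it by $B_kB_k^\top$ with $B_k$ square and no noise term. With this convention, the codimension of $\mathcal M$ equals the codimension in $(\mathbb C^m)^2$ of

$$
\mathcal T=\sum_kW_k\cdot V_k+\operatorname{span}\{q_iq_i^\top:i\text{ belongs to a view outside }J_0\}.
$$

By Lemma 2, this codimension is $\max_{J\supseteq J_0}(\sigma_J-\sum_{k\notin J}p_k)$. Subtracting $\nu_0$ proves the first claim.

Under the further hypotheses, $\eta_{J_0}=0$ is the unique maximum. Fix $k\notin J_0$. By Lemma 2, adding one more generic vector from $V_k$ enlarges $\mathcal T$. Thus $V_k^2\not\subseteq\mathcal T$.

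It follows that $\operatorname{span}(q_i)\cdot V_k\not\subseteq\mathcal T$ for every index $i$ of view $k$. Indeed, if the inclusion held generically for one such index, symmetry would give it for all of them. Since these $q_i$ span $V_k$, we would get $V_k^2\subseteq\mathcal T$.

For each such $i$, choose a form $\Omega$ that annihilates $\mathcal T$ but not $\operatorname{span}(q_i)\cdot V_k$. Then $N=Q^\top\Omega Q$ is normal to $\mathcal M$ at the smooth point $\Sigma$, and the column of $N_{kk}$ indexed by $i$ is nonzero.

Let $\theta'$ be any complex parameter giving the same $\Sigma$. The derivatives of the parametrization at both $\theta$ and $\theta'$ take values in the tangent space at $\Sigma$. Hence

$$
NC=NC'=0,\qquad N_{kk}D_k=N_{kk}D_k'=0 .
$$

Since $C'-C$ is block diagonal, also $N_{kk}(C'_{kk}-C_{kk})=0$. Subtracting the two expressions for $\Sigma_{kk}$ gives $N_{kk}(\Psi_k-\Psi_k')=0$. Therefore $\Psi_{ii}=\Psi'_{ii}$.

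All noise terms thus agree, and separability of the $J_0$-model gives $C'=C$. Finally, $F$ is generically finite, and the parametrization covers a dense open subset of $\mathcal X$. A generic fiber lies inside that subset, so it is a single point. ∎

### A.4 Proofs of the main results

The real parameters are Zariski dense in the complex ones, and a point of a fiber of $F$ is determined by its component $C$. So for generic real $\theta$, the set $\mathcal C(\theta)$ embeds in a generic fiber of $F$.

Near such $\theta$, the real maps $\theta\mapsto(C,H_1,\dots,H_K)$ and $\theta\mapsto\Sigma$ have constant ranks $\dim\mathcal X$ and $\dim\mathcal M$. By the constant rank theorem, $\mathcal C(\theta)$ has real dimension $\dim\mathcal X-\dim\mathcal M$, and the real model has dimension $\dim\mathcal M$. It therefore suffices to study the generic fiber of $F$.

**Proof of Theorem 1.** For $k\in J_0$ and any reduction,

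$$
T(\gamma_k)-h(\omega_k,\gamma_k)=T(\gamma_k-\omega_k)\le T(p_k-r_k)\le p_k .
$$

So the minimum in (3) equals $T(\gamma_k)$ for these $k$. Consequently,

$$
\nu(E)=\max_{J\supseteq J_0}\Big\{\mu_J(E)-\sum_{k\notin J}p_k\Big\}.
$$

Lemmas 1 and 3 now give $\max_J\eta_J=\max_E\nu(E)-\nu_0=(-\Gamma)^+$. By Lemma 6, this proves the dimension formula and parts (ii) and (iii).

Suppose $\Gamma>0$. For every $J\supseteq J_0$ and $E\ne0$,

$$
\mu_J(E)-\sum_{k\notin J}p_k<\nu_0,\qquad\text{while}\qquad \mu_J(0)-\sum_{k\notin J}p_k=\nu_0-\sum_{k\in J\setminus J_0}\phi_k .
$$

For $J=J_0$, only $E=0$ maximizes $\mu_J$, so the $J_0$-model is separable by Lemma 3. For $J\supsetneq J_0$, both quantities are below $\nu_0$, so $\eta_J<0$. Lemma 6 proves part (i). ∎

**Proof of Theorem 2.** (i) The hypothesis is equivalent to $p_1+p_2\le m$. Applying Lemma 5 to each $J$-model gives

$$
\eta_J=\max\Big\{-\nu_0-\sum_{k\notin J}p_k,\ -\sum_{k\in J\setminus J_0}\phi_k\Big\}.
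$$

Thus $\max_J\eta_J=(-\nu_0)^+$. If $\nu_0>0$, then $\eta_J<0$ for $J\supsetneq J_0$. Moreover, $\sigma_{J_0}\ge\nu_0>0$, so the $J_0$-model is separable by Lemma 5. Apply Lemma 6.

(ii) Since $r\le p_2$, we have $\bar p+p_1\le m$. Generically, the sum $U=V_3+\dots+V_K$ is direct and meets each of $V_1$ and $V_2$ only in zero. Also $O=V_1\cap V_2$ has dimension $s$.

Suppose $\sum_kX_k=0$ with $X_k\in V_k^2$. Let $\pi_k$ be the quotient map by $V_k$. Then $\pi_1(\sum_{k\ge3}X_k)\pi_2^\top=0$. Both $\pi_1$ and $\pi_2$ are injective on $U$, so $X_k=0$ for $k\ge3$. Hence $X_1=-X_2\in O^2$.

For $k=1,2$, put $Z_k=O$ if $k\in J$. Otherwise put $Z_k=W_k\cap O$, which has dimension $z_k=(r_k+s-p_k)^+$. We obtain

$$
\kappa_J=\dim\{(Z_1\cdot O)\cap(Z_2\cdot O)\}.
$$

If the first inequality in (4) fails, then $\eta_J=T(s)-\phi_1^+-\phi_2^+>0$ for $J=J_0\cup\{1,2\}$. If the second fails, then $Z_1\cdot Z_2\ne0$ for $J=J_0$, so $\eta_{J_0}>0$. This proves necessity.

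Now assume (4). There is a view $a\in\{1,2\}\setminus J_0$ with $z_a=0$. This follows from the second inequality if neither view is in $J_0$. If one is in $J_0$, the other has $\phi_a\ge T(s)$ and hence $p_a-r_a>s$. Let $b$ be the remaining view among $\{1,2\}$. There are three cases.

- If $Z_a=0$ or $Z_b=0$, then $\kappa_J=0$. So $\eta_J\le0$, with equality only for $J=J_0$.
- If $a\in J$, $b\notin J$ and $z_b>0$, then $\kappa_J=h(z_b,s)=T(s)-\phi_b-p_b<\phi_a$. So $\eta_J<0$.
- If $a,b\in J$, then $\eta_J\le T(s)-\phi_1^+-\phi_2^+\le0$.

This proves finiteness. If the first inequality in (4) is strict, it also gives $\eta_J<0$ for all $J\supsetneq J_0$.

It remains to show that the $J_0$-model is separable. Let $(C',D')$ have the same sum as a generic $(C,D)$, and write $C'=A'A'^\top$ with $r$ columns. The block $A_1A_2^\top=A_1'A_2'^\top$ has rank $r$. Hence $A_1'=A_1G$ and $A_2'=A_2G^{-\top}$ for an invertible $G$.

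Let $\bar A=[A_3;\dots;A_K]$, whose kernel in $\mathbb C^r$ has dimension $s$. The other off-diagonal blocks give $\bar A'=\bar AG=\bar AG^{-\top}$. With $M=GG^\top$, both $M-I$ and $M^{-1}-I$ therefore have columns in $\ker\bar A$. The first two diagonal blocks of $\Delta=C'-C$ are

$$
\Delta_1=A_1(M-I)A_1^\top,\qquad\Delta_2=A_2(M^{-1}-I)A_2^\top .
$$

Since $s+r_a\le p_a$, the generic spaces $A_a\ker\bar A$ and $\operatorname{col}(B_a)$ meet only in zero. So $D_a'=D_a-\Delta_a$ has rank $r_a+\operatorname{rank}\Delta_a$. This forces $\Delta_a=0$, hence $M=I$ and $C'=C$. Apply Lemma 6.

(iii) Here $J_0$ contains all views and $\nu_0=T(m)-\sum_kT(p_k)$. If $r\le\bar p$, use part (i). If $r>\bar p$, then $V_1^2\cap V_2^2=(V_1\cap V_2)^2\ne0$. So $\eta_{J_0}=\kappa_{J_0}>0$. ∎

**Proof of Corollary 1.** In each uniqueness case, we showed that the generic complex fiber of $F$ is one point. So $F$ is birational, and it is an isomorphism over a dense open subset of $\mathcal M$. A generic $\Sigma$ lies in this subset. The inverse is then Lipschitz on a neighborhood of $\Sigma$ in $\mathcal M$. Finally,

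$$
\|\Sigma(\widehat\theta)-\Sigma\|_F\le2\|\widehat\Sigma-\Sigma\|_F+n^{-1/2}=O_P(n^{-1/2}).\qquad∎
$$
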